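# Reconfiguration Networks: Exact Approximation Class and Exponential Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios and Hyndman introduced reconfiguration networks and stated that they approximate every orientation-preserving homeomorphism of $\mathbb R^d$. We show that this statement needs a correction, and we determine exactly which homeomorphisms are approximable. For $d\ge2$, $d\neq4$, they are those that never decrease volume, and one scalar output weight removes this restriction. We then give rates. With the output weight, depth $O(\log(1/\epsilon))$ approximates any orientation-preserving $C^1$ diffeomorphism to uniform accuracy $\epsilon$ on a ball. The weight is not needed if the Jacobian exceeds $1$. For $d\neq4$, depth $O(\log^2(1/\epsilon))$ suffices uniformly over all orientation-preserving $L$-bi-Lipschitz homeomorphisms. Each layer has $O(d^2)$ parameters, and no dimension is added.

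## 1. Introduction

A learning model is often trained on features $\phi(x)$ rather than on the input $x\in\mathbb R^d$. If $\phi$ is a homeomorphism, no information is lost. The meta-algorithm NEU of Kratsios and Hyndman (2021) learns such a map with an invertible architecture, the *reconfiguration network*. Their main theorem states that these networks approximate every orientation-preserving homeomorphism uniformly on compact sets. They also state a rate for targets that split into maps rotating concentric spheres. In the Lipschitz case it is $O(J^{-1/d})$ at depth $J$.

The main theorem fails as stated, because no layer can decrease volume. We replace it by three results, for $d\ge2$.

- **(R-i)** Apart from smoothability in dimension four, volume is the only obstruction. An output weight $\lambda>0$ removes it.
- **(R-ii)** With this weight, every orientation-preserving $C^1$ diffeomorphism is approximated at rate $e^{-cJ}$.
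- **(R-iii)** For $d\ne4$, every orientation-preserving $L$-bi-Lipschitz homeomorphism is approximated at rate $e^{-c\sqrt J}$, with $c=c(d,L)$.

Qualitative universality among diffeomorphisms is known for coupling flows and neural ODEs (Teshima et al., 2020; Ishikawa et al., 2023). Cai and Tai (2026) characterize it for flows with one fixed nonlinearity, and they too meet a volume obstruction. These models contain all orientation-preserving affine maps. Reconfiguration networks do not.

The quantitative bounds known to us for invertible models are algebraic in the number $P$ of parameters. Jin, Zhou and Zou (2024) treat bi-Lipschitz maps in $L^2$. Rouhvarzi and Kratsios (2025) obtain the rates $(P/\log P)^{-2k/d}$ for neural ODEs and smooth compactly supported diffeomorphisms, using $k$ derivatives. For Lipschitz maps they obtain $P^{-1/(d+1)}$ after adding a dimension. Lui, Xu and Zhang (2026) obtain algebraic rates for planar spline couplings. The rates (R-ii) and (R-iii) beat every power of $P$ and use at most one derivative.

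Rates of this kind are known for *non-invertible* networks with periodic or floor activations (Yarotsky and Zhevnerchuk, 2020; Shen, Yang and Zhang, 2021; Jiao et al., 2021; Yarotsky, 2021), and we borrow their encoding ideas. The difficulty here is that each layer is a bijection of $\mathbb R^d$, so there is no spare coordinate in which to compute.

### Outline of the Paper

Section 2 describes the architecture. Section 3 states the results, and Section 4 concludes. The proofs follow the references.

### Notation

$B_M$ is the closed ball of radius $M$ about $0$, $\|\cdot\|_E$ is the supremum norm on $E$, and $|E|$ is Lebesgue measure. Points are written $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$. In the proofs, $C$ denotes absolute constants and $C_d$ constants depending only on $d$. Their values may change from line to line.

## 2. Preliminaries

### 2.1 Background

Unless stated otherwise, limits are uniform on compact sets and diffeomorphisms are $C^\infty$. Composition is continuous for this convergence, and so is inversion of homeomorphisms. The modulus of continuity of $f$ is $\omega_f$.

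Let $\mathscr H(\mathbb R^d)$ be the set of orientation-preserving homeomorphisms of $\mathbb R^d$. We call $\phi\in\mathscr H(\mathbb R^d)$ *non-contracting* if $|\phi(E)|\ge|E|$ for all Borel sets $E$, and *smoothable* if it is a limit of diffeomorphisms. For $d\ne4$ every $\phi$ is smoothable; see (T2) in Section 5.5. For the failure of smoothing in dimension four, see Donaldson and Sullivan (1989).

We use the *disc theorem* (Palais, 1960; Hirsch, 1976, Chapter 8). It says that an orientation-preserving diffeomorphism of $\mathbb R^d$ agrees, on any given ball, with the end of a compactly supported smooth isotopy starting at the identity.

### 2.2 Reconfiguration Networks

Let $\sigma_\alpha(t)=t+\tanh(\alpha t)$, applied componentwise. A *layer* is a map
$$x\mapsto\sigma_\alpha\Big(\exp\big(F(\|x-c\|^2)\big)(x-c)\Big)+b,\qquad \alpha\ge0,\quad b,c\in\mathbb R^d .$$
The *profile* $F$ is a continuous function from $[0,\infty)$ to the skew-symmetric matrices. As in Kratsios and Hyndman's proof that layers are invertible, the same centre $c$ appears in both places. A *reconfiguration network* of depth $J$ is a composition of $J$ layers.

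Their profiles form a parametric family that contains all affine functions $F(z)=X_0+zX_1$. We call a network *simple* if its profiles are affine. A simple network is an analytic diffeomorphism with $O(d^2)$ parameters per layer. Our constructions use only simple networks, and our obstructions hold for all continuous profiles.

## 3. Main Results

### 3.1 Universality among Orientation-Preserving Homeomorphisms

**Theorem 1 (The Exact Approximation Class).** *Let $d\ge2$ and $\phi\in\mathscr H(\mathbb R^d)$.*

*(i) $\phi$ is a limit of reconfiguration networks if and only if it is smoothable and non-contracting.*

*(ii) $\phi$ is a limit of maps $\lambda\hat\phi$, with $\lambda>0$ and $\hat\phi$ a reconfiguration network, if and only if it is smoothable.*

*For $d\neq4$, smoothability is automatic.*

**Example (A Contraction).** Every network satisfies $|\hat\phi(B_1)|\ge|B_1|$, so $\|\hat\phi\|_{B_1}\ge1$. Hence the map $x\mapsto x/2$ is at distance at least $1/2$ from every network on $B_1$.

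### 3.2 Approximation Rates

**Theorem 2 (Exponential Rate for Diffeomorphisms).** *Let $d\ge2$, let $\phi\in\mathscr H(\mathbb R^d)$ be a $C^1$ diffeomorphism, and let $M,\lambda>0$ satisfy $\lambda^d<\min_{B_M}\det D\phi$. There is a constant $C_*=C_*(\phi,M,\lambda)$ such that, for each $\epsilon\in(0,1/2]$, some simple network $\hat\phi$ of depth at most $C_*\log(1/\epsilon)$ satisfies*
$$\|\phi-\lambda\hat\phi\|_{B_M}<\epsilon .$$
*If instead $\lambda^d>\min_{B_M}\det D\phi$, this error is bounded away from zero over all networks of all depths.*

The case $\lambda=1$ is the unmodified architecture. The next result needs no differentiability, and its constant is uniform over the class of targets.

**Theorem 3 (Uniform Rate for Bi-Lipschitz Homeomorphisms).** *Let $d\ge2$, $d\neq4$, and $L\ge1$. There is a constant $C_{d,L}$ with the following property. For every $L$-bi-Lipschitz $\phi\in\mathscr H(\mathbb R^d)$ and all $0<\epsilon\le M/2$, there are $\lambda>0$ and a simple network $\hat\phi$ of depth at most $C_{d,L}\log^2(M/\epsilon)$ with*
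$$\|\phi-\lambda\hat\phi\|_{B_M}<\epsilon .$$

### 3.3 Universal Approximation via Embeddings

NEU approximates a continuous function by a linear readout of an embedding into $\mathbb R^{d+D}$. Kratsios and Hyndman deduce this from their main theorem. The conclusion remains true, and it holds with a rate.

**Theorem 4 (Rate for NEU's Feature Maps).** *Let $d,D,n\ge1$, let $f\in C([-M,M]^d,\mathbb R^D)$, and let $A$ be a $D\times d$ matrix. For each $\epsilon>\omega_f(2M\sqrt d\,2^{-n})$ there is a simple network $\hat\phi$ on $\mathbb R^{d+D}$, of depth at most $C(d+D)Dd^2(n+d)$, with*
$$\sup_{x\in[-M,M]^d}\|f(x)-\pi\hat\phi(x,Ax)\|<\epsilon .$$
*Here $\pi$ selects the last $D$ coordinates and $C$ is absolute.*

**Remark (Size of the Weights).** These theorems count layers and real parameters, not bits. We claim no bound on the weights. As in the feed-forward results cited above, they must be specified to very high precision.

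## 4. Conclusion

Outside dimensions one and four, reconfiguration networks approximate exactly the non-contracting members of $\mathscr H(\mathbb R^d)$. With one output weight they approximate all members, and their depth is polylogarithmic in the accuracy on bi-Lipschitz targets. We prove no matching lower bound on the depth. We also leave open whether Theorem 3 holds for $d=4$.

## 5. Proofs

The proofs appear in order of dependence. The ambient dimension is at least $2$ throughout.

### 5.1 Technical Lemmas

**Lemma 5 (Volume).** *Every network is a smoothable non-contracting homeomorphism. If networks converge to $\phi$ uniformly on a compact set $E$, then $|\phi(E)|\ge|E|$.*

*Proof.* The map $x\mapsto\exp(F(\|x\|^2))x$ rotates each sphere about $0$, so it preserves volume. Its inverse has profile $-F$, and smoothing $F$ approximates it by diffeomorphisms. Also $\sigma_\alpha'\ge1$. This proves the first claim.

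Every open neighbourhood of $\phi(E)$ contains $\hat\phi(E)$ for some network $\hat\phi$, so it has measure at least $|E|$. This proves the second. ∎

A *gate* is a map $x\mapsto x+\rho(\langle a,x\rangle+b)v$, where either

- $\rho=\sin$ and $\langle a,v\rangle=0$, or
- $\rho=\tanh$ and $\langle a,v\rangle>0$.

A *word* is a finite composition of gates and invertible affine maps. Its *length* is the number of gates. Its *determinant* is the product of the determinants of its affine factors.

Affine conjugates of gates are gates. Hence the affine factors of a word can be collected into one without changing its length or determinant.

**Lemma 6 (Networks Emulate Words).** *A word of length $k$ and determinant at least $1$ is a limit of simple networks of depth at most $Cd(k+1)$.*

*Proof.* Call a map *short* if it is a limit of simple networks of depth at most $Cd$. It suffices to show that gates, and affine maps of determinant at least $1$, are short.

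**Step 1: Determinant one.** Orientation-preserving rigid motions are simple layers. Put
$$Xx=x_1e_2-x_2e_1,\qquad\theta(x)=w(\|x\|^2-1),\qquad T_w(x)=\exp(\theta(x)X)x .$$
Conjugates of $T_w$ by translations and dilations are simple layers. As $\eta\to0$,
$$\eta^{-1}\big(T_w(e_1+\eta x)-e_1\big)\to x+2wx_1e_2 .$$
On the $(x_1,x_2)$-plane, the limit has singular values $s$ and $1/s$, and every $s\ge1$ occurs. By the singular value decomposition, an affine map of determinant $1$ is a product of $O(d)$ such shears and rigid motions. So it is short. Consequently, every conjugate of $T_w$ by an orientation-preserving affine map is short.

**Step 2: Sine gates.** For $w>0$, let $G_\eta(x)=T_{-w}\big(T_w(x)-\frac{\eta}{2w}e_2\big)$. With $p=\sin\theta\,e_1+\cos\theta\,e_2$, differentiation in $\eta$ gives
$$G_\eta(x)=x+\eta\Big(\langle x,p\rangle Xx-\frac p{2w}\Big)+O(\eta^2).$$
Conjugate by the substitution $x_2\to\eta x_2$ and let $\eta\to0$. The limit is
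$$x\mapsto x+\Big(x_1^2\sin\theta-\frac{\cos\theta}{2w}\Big)e_2,$$
where $\theta$ is evaluated at $x_2=0$. Now conjugate by the substitutions $x_1\to1+x_1/(2w)$ and $x_j\to x_j/(2w)$ for $j\ge3$. Then $\theta$ becomes $x_1+O(1/w)$. Letting $w\to\infty$ gives the map $x+\sin(x_1)e_2$.

Every sine gate is a translation or an affine conjugate of this map. The conjugation can be taken orientation-preserving, because the map commutes with $x\mapsto(x_1+\pi,-x_2,x_3,\dots)$. So every sine gate is a limit of products of one translation and two conjugates of maps $T_{\pm w}$. Hence it is short.

**Step 3: Tanh gates and expansions.** Let $e=(0,1,\dots,1)$ and $\alpha>0$. As $R\to\infty$, the layers $\sigma_\alpha(x+Re)-(R+1)e$ tend to $x+\tanh(\alpha x_1)e_1$.

A tanh gate with $\langle a,v\rangle=\alpha$ is conjugate to this map by an affine map of determinant $1$. To see this, use a basis of determinant $1$ made of $v$ and vectors in $a^\perp$. So tanh gates are short.

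Finally, the gates $x+R\tanh(\alpha x_1/R)e_1$ tend to $x+\alpha x_1e_1$. With Step 1, this covers all determinants greater than $1$. ∎

For continuous $f:\mathbb R^{d-1}\to\mathbb R$, define the shear $S_f(x',y)=(x',y+f(x'))$. Let $\kappa(f)$ be the least $k\ge1$ such that $S_f$ is a limit of words of determinant $1$ and length at most $k$.

The next lemma replaces the missing spare coordinate. We shrink $y$, compute in the room this frees, undo the computation, and magnify the trace it leaves.

**Lemma 7 (Calculus of Shears).**

*(a) $\kappa(\ell)=\kappa(\sin\ell)=1$ for affine $\ell$. Moreover $\kappa(\sum c_if_i)\le\sum\kappa(f_i)$ and $\kappa(\lim f_j)\le\sup\kappa(f_j)$. Invertible affine substitutions in $x'$ preserve $\kappa$.*

*(b) Each of $\kappa(\tanh f)$, $\kappa(e^f)$ and $\kappa(|f|)$ is at most $C\kappa(f)$. Also $\kappa(fg)\le C(\kappa(f)+\kappa(g))$.*

*(c) If $f$ is $C^1$, then $\kappa(\sin f)\le C\kappa(f)$.*

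*Proof.* Let $D_\eta(x',y)=(x',\eta y)$. Part (a) follows from $S_{f+g}=S_fS_g$, from $S_{cf}=D_cS_fD_c^{-1}$, and from affine conjugation in $x'$.

For (b), let $G_\eta(x',y)=(x',y+\eta\tanh y)$. As $\eta\downarrow0$,
$$D_\eta^{-1}S_{-f}G_\eta S_fD_\eta(x',y)=\big(x',\,y+\tanh(\eta y+f(x'))\big)\to S_{\tanh f}(x',y).$$
The other claims follow from (a), polarization, and the limits
$$f^2=\lim_{\eta\to0}\frac{\tanh(1+\eta f)+\tanh(1-\eta f)-2\tanh1}{\eta^2\tanh''(1)},$$
$$e^f=\lim_{R\to\infty}\tfrac12e^{2R}\big(1+\tanh(f/2-R)\big),\qquad|f|=\lim_{R\to\infty}f\tanh(Rf).$$

For (c), take $G_\eta(x',y)=(x'+\eta\sin(y)e_1,y)$ instead. The same composition moves $x'$ by $O(\eta)$ and adds
$$\eta^{-1}\Big(f(x')-f\big(x'+\eta\sin(\eta y+f(x'))e_1\big)\Big)$$
to $y$. This tends to $-\Gamma(f)$, where $\Gamma(f)=(\partial_1f)\sin f$. So $\kappa(\Gamma(f))\le3\kappa(f)$. Now apply (a) and (b) to the identity
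$$\sin f=\Gamma(f)-\cos(x_1)\,\Gamma(f-x_1)-\sin(x_1)\,\Gamma(f-x_1+\pi/2).\qquad∎$$

**A partition of unity.** We use shifted grids, as in proofs of Kolmogorov's superposition theorem. Let $1\le k\le d-1$ and $\gamma=1/(k+1)$. For $0\le i\le k$, the *cells of colour $i$* are the cubes $m+i\gamma(1,\dots,1)+(0,1)^k$ with $m\in\mathbb Z^k$.

Put $\beta(t)=c\,(\cos2\pi t-\cos\pi\gamma)_+$, with $c$ chosen so that $\beta(\gamma/4)=1$. Define
$$s_i=\Big(1-\sum_{j\le k}\beta(x_j-i\gamma)\Big)_+,\qquad\chi_i=\min\Big(1,\sum_{l\le i}s_l\Big)-\min\Big(1,\sum_{l<i}s_l\Big).$$
For each $j$, at most one $i$ has $\beta(x_j-i\gamma)\ne0$. So at every point some $s_i$ equals $1$, and the $\chi_i$ form a Lipschitz partition of unity. Since $\chi_i\le s_i$, the function $\chi_i$ vanishes within distance $\gamma/4$ of the cell walls of colour $i$. Lemma 7 gives $\kappa(\chi_i)\le Ck^2$.

The next proof reads binary digits with sines and stores a table in one frequency, following Jiao et al. (2021) and Yarotsky (2021).

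**Lemma 8 (Arbitrary Shears).** *Let $1\le k\le d-1$, $n\ge1$ and $f\in C([-M,M]^k)$. There is a function $\hat f(x_1,\dots,x_k)$ with $\kappa(\hat f)\le Ck^2(n+k)$ and $|f-\hat f|\le\omega_f(2M\sqrt k\,2^{-n})$ on $[-M,M]^k$.*

*Proof.* Rescale the cube to $[0,2^n]^k$. Fix a colour $i$ and put
$$q_R=\sum_{j=1}^k\sum_{l=0}^n2^{(j-1)(n+1)+l}\,\frac{1-\tanh\big(R\sin(2^{-l}\pi(x_j-i\gamma))\big)}2 .$$
This function is smooth, and $\kappa(q_R)\le Ckn$.

As $R\to\infty$, it converges uniformly on $\operatorname{supp}\chi_i$ to an integer-valued function $q$. On the cell with index $m$, the binary digits of $q$ list the residues of $m_1,\dots,m_k$ modulo $2^{n+1}$. So $q$ takes finitely many values and distinguishes the cells of colour $i$ that meet the cube. By Lemma 7,
$$\kappa\big(\chi_i\sin(we^q)\big)\le Ck(n+k)\quad\text{for all }w\in\mathbb R .$$

The numbers $1,e,e^2,\dots$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, a suitable $w$ brings the finitely many values $\sin(we^q)$ arbitrarily close to any prescribed numbers in $[-1,1]$. By Lemma 7(a), the same bound on $\kappa$ therefore holds for $\chi_i\,a_i(q)$, for any real function $a_i$.

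On each cell meeting the cube, let $a_i(q)$ be the value of $f$ at a fixed point of the intersection. Put $\hat f=\sum_i\chi_i\,a_i(q)$, where $q$ depends on $i$. Then $\hat f(x)$ is a convex combination of values of $f$ at points within $\sqrt k$ of $x$. Scaling back gives the claim. ∎

For $N\ge2$ and $\Delta>0$, let $J_N^\Delta(g)$ be the least length of a word $W$ with determinant at least $\Delta$ and $\|g-W\|_{B_N}<1/N$. Let $\Lambda\ge2$. Lemma 8 gives
$$J_N^1(S_f)\le C_d\log(N\Lambda)\quad\text{for every $\Lambda$-Lipschitz }f.\tag{1}$$
The same bound holds for shears along the other axes.

Call $g$ *$\Lambda$-tame* if it is $\Lambda$-Lipschitz and $\|g(0)\|\le\Lambda$. For $\Lambda$-tame maps $g_1,\dots,g_m$,
$$J_N^{\Delta_1\cdots\Delta_m}(g_m\circ\dots\circ g_1)\le\sum_iJ_{N'}^{\Delta_i}(g_i),\qquad N'=(3\Lambda)^mN.\tag{2}$$
Indeed, the first $i$ approximating words send $B_N$ into $B_{(3\Lambda)^iN}$. The total error is less than $(1+\Lambda+\dots+\Lambda^{m-1})/N'<1/N$.

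**Lemma 9 (Maps of One Variable).** *Let $u:\mathbb R\to\mathbb R$ be $\Lambda$-tame, with $u'\ge\Delta\ge1/\Lambda$ almost everywhere. Then $U(x',y)=(x',u(y))$ satisfies $J_N^\Delta(U)\le C_d\log(N\Lambda)$.*

*Proof.* Factor out the linear map $y\mapsto\Delta y$. By (2), we may then assume $\Delta=1$.

Put $P=N\Lambda$. Mollify $u$ at scale $P^{-3}$ and add $P^{-3}y$. This changes $u$ by less than $1/(4N)$ on $[-N,N]$. So we may assume that $u$ is smooth, with
$$1+P^{-3}\le u'\le1+\Lambda,\qquad|u''|\le P^C .$$

Let $\zeta(t)=t+2\Lambda\tanh t$, and define $f>0$ by $\zeta'(f(s))=u'(s)$. Then $\operatorname{sech}^2f$ lies in $[P^{-3}/(2\Lambda),1/2]$. Hence $|f|$ and $|f'|$ are at most $P^C$.

We compute $u(s)$ and then erase $s$, as in reversible computation (Bennett, 1973). In the coordinates $(s,t)=(y,x_1)$, consider the six maps
$$\begin{aligned}(s,t)&\mapsto(s,\eta t)\mapsto(s,\eta t+f(s))\mapsto\big(s,\zeta(\eta t+f(s))\big)\mapsto(s,z)\\&\mapsto(s-u^{-1}(z),z)\mapsto\big(z,(u^{-1}(z)-s)/\eta\big).\end{aligned}$$
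The fourth is the shear by $u-\zeta\circ f$, so $z=u(s)+\zeta(\eta t+f(s))-\zeta(f(s))$. For $|t|\le N$, Taylor's theorem gives
$$|z-u(s+\eta t)|\le P^C\eta^2 .$$
Since $u^{-1}$ is $1$-Lipschitz, the output is within $P^C\eta$ of $(u(s),t)$. Take for $\eta$ a fixed negative power of $P$ that makes this error less than $1/(4N)$.

The six maps are then $P^C$-tame. They consist of three shears, one gate, and two linear maps with determinants $\eta$ and $1/\eta$. Apply (1) and (2) with $2N$ in place of $N$. ∎

**Lemma 10 (Maps Near the Identity).** *Let $g=\mathrm{id}+v$ with $\operatorname{Lip}v\le\tau\le1/3$. Put $\mu=(1-\tau)/(1-2\tau)$ and $\Delta(\tau)=\mu^{-2d^2}$. Then $J_N^{\Delta(\tau)}(g)\le C_d\log N$.*

*Proof.* **Step 1: One coordinate at a time.** This reduction is standard (Teshima et al., 2020). After a translation, $v(0)=0$. Let $g_i=\mathrm{id}+(v_1,\dots,v_i,0,\dots,0)$. Then
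$$g_i\circ g_{i-1}^{-1}=\mathrm{id}+(v_i\circ g_{i-1}^{-1})e_i,$$
and the perturbation is $\tau/(1-\tau)$-Lipschitz. By (2), it suffices to prove $J_N^{\mu^{-2d}}(T)\le C_d\log N$ for
$$T(x',y)=(x',h(x',y)),\qquad h(0)=0,\quad\operatorname{Lip}h\le2,\quad\mu^{-1}\le\partial_yh\le\mu\le2 .$$

**Step 2: Each fibre map comes from a flow.** For $p\in\mathbb R^{d-1}$ put
$$w_p(z)=\begin{cases}z,&z\le N,\\N+h(p,z-2N)-h(p,-N),&z\ge N,\end{cases}\qquad F_p^t(y)=w_p\big(w_p^{-1}(y)+t\big).$$
The slopes of $w_p$ lie in $[\mu^{-1},\mu]$, and $|w_p-w_{p'}|\le4\|p-p'\|$. So $F_p^t$ is a flow of $4$-Lipschitz maps, and $|F_p^t-F_{p'}^t|\le20\|p-p'\|$. For $|y|\le N$ we have
$$F_p^{2N}(y)=h(p,y)-h(p,-N)+N,\qquad|F_p^t(y)|\le5N\quad(0\le t\le2N).\tag{3}$$

**Step 3: All cells of one colour at once.** Take the partition of unity with $k=d-1$, rescaled so that the cells have side $\delta=1/(C_dN)$. Fix a colour $i$. Let $Q_0,Q_1,\dots$ be its cells that meet $[-N,N]^{d-1}$, with centres $p_0,p_1,\dots$. There are at most $N^{C_d}$ of them.

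Join the graphs of the $w_{p_j}$ into one continuous function $w$:
$$w(z+28Nj)=w_{p_j}(z)+b_j\qquad(|z|\le14N).$$
Here $b_0=0$, continuity determines the other $b_j$, and $w$ has slope $1$ elsewhere.

The sets $Q_j\cap\operatorname{supp}\chi_i$ are at least $\delta/(2d)$ apart. So there is an $N^{C_d}$-tame function $b(x')$ equal to $b_j$ on the $j$-th of them. With $W(x',y)=(x',w(y))$, put
$$G_i=S_{-b}\circ W\circ S_{2N\chi_i}\circ W^{-1}\circ S_b .$$

Where $\chi_i(x')=0$, this map is the identity. If $x'\in Q_j\cap\operatorname{supp}\chi_i$ and $|y|\le6N$, then $|w_{p_j}^{-1}(y)|\le12N$, and therefore
$$G_i(x',y)=\big(x',F_{p_j}^{2N\chi_i(x')}(y)\big).$$
In both cases, the last coordinate is within $20\sqrt d\,\delta$ of $F_{x'}^{2N\chi_i(x')}(y)$.

**Step 4: Composition.** The times $2N\chi_i(x')$ sum to $2N$. Hence on $B_N$ the map $G_{d-1}\circ\dots\circ G_0$ is within $20\cdot4^d\sqrt d\,\delta$ of $(x',F_{x'}^{2N}(y))$. Choose the constant in $\delta$ so that this is less than $1/(2N)$. By (3), the intermediate points then satisfy $|y|\le6N$, as Step 3 requires.

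A final shear by $h(x',-N)-N$ gives $T$ to within $1/(2N)$. We have used $3d+1$ shears and $2d$ maps $W^{\pm1}$, all $N^{C_d}$-tame. Apply (1), Lemma 9 with $\Delta=1/\mu$, and (2). ∎

### 5.2 Proof of Theorem 4

Apply Lemma 8 in $\mathbb R^{d+D}$, with $k=d$, to each component of $f$, using the same sample points. The resulting vector $\hat f(x)$ is a convex combination of values of $f$ at points within $2M\sqrt d\,2^{-n}$ of $x$. So $\|f-\hat f\|\le\omega_f(2M\sqrt d\,2^{-n})<\epsilon$.

The map $(x,z)\mapsto(x,z-Ax+\hat f(x))$ is a limit of words of determinant $1$ and length at most $CDd^2(n+d)$. Lemma 6 completes the proof. ∎

### 5.3 Proof of Theorem 2

Each use of Lemma 10 loses a factor $\Delta(\tau)$ in the determinant. To reach the sharp threshold for $\lambda$, we first approach the target with no such loss.

Let $\mathcal E$ be the set of smooth, globally Lipschitz maps $g$ with $J_N^1(g)=O(\log N)$. By (2), it is closed under composition.

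**Lemma 11.** *A $C^1$ diffeomorphism $\psi$ of $\mathbb R^d$ with $\det D\psi>1$ on $B_M$ is a limit in $C^1(B_M)$ of maps in $\mathcal E$.*

*Proof.* Call the following vector fields *basic*:

- $\sin(\langle a,x\rangle+b)v$, with $\langle a,v\rangle=0$;
- $G(y+f(x'))e_d$, with $G,f$ smooth, $f$ Lipschitz, and $G'\ge0$ compactly supported.

Their forward flows lie in $\mathcal E$. For the first kind they are gates. For the second they have the form $S_{-f}US_f$, with $U$ as in Lemma 9 and $u'\ge1$. Let $\mathcal C$ be the closure in $C^\infty_{\rm loc}$ of the convex cone generated by the basic fields.

**Step 1: $\mathcal C$ contains all smooth divergence-free fields.** This is a real version of the density of shears (Andersén, 1990). By the Poincaré lemma, such a field has components $\sum_j\partial_jA_{ij}$, with $A$ skew-symmetric. Cut $A$ off outside a large ball and extend it periodically. The Fourier series of the resulting field converges in $C^\infty$. Its real terms are basic fields of the first kind.

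**Step 2: $\mathcal C$ contains all smooth fields with nonnegative divergence.** Let $\chi(x')\ge0$ be smooth and compactly supported, with maximum $m$. Let $G$ be as above, with $G=0$ near $+\infty$. Choose a smooth function $\beta$ equal to $0$ on $[0,\infty)$ and to $R$ on $(-\infty,-1]$. For $K>0$,
$$\frac1K\int_0^{Km+1}G\big(y+\beta(K\chi-s)\big)\,ds=\chi\,G(y)+\frac1K\int_{-1}^0G(y+\beta(t))\,dt+(m-\chi)\,G(y+R).$$
By Riemann sums, the left side times $e_d$ lies in $\mathcal C$. Letting $K\to\infty$ and then $R\to\infty$ gives $\chi(x')G(y)e_d\in\mathcal C$. By Step 1, we may add any constant to $G$.

Now let $\operatorname{div}v\ge0$. Mollifying with a product kernel and taking Riemann sums shows that $\operatorname{div}v$ is a $C^\infty_{\rm loc}$ limit of finite sums of functions $\chi(x')G'(y)$. Hence $\big(\int_0^y\operatorname{div}v(x',s)\,ds\big)e_d\in\mathcal C$. This field differs from $v$ by a divergence-free field, so $v\in\mathcal C$.

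**Step 3: Isotopies.** Let $\psi_t$ be a smooth isotopy from the identity, with $\det D\psi_t(x)$ nondecreasing in $t$. By Liouville's formula, its generator lies in $\mathcal C$ at each time.

Approximate the generator, in $C^2$ on a large ball, by a field that is piecewise constant in time and is a finite sum of basic fields at each time. Apply the Lie–Trotter formula to the tangent fields $(x,\xi)\mapsto(v(x),Dv(x)\xi)$. This shows that $\psi_1$ is a $C^1_{\rm loc}$ limit of compositions of forward flows of basic fields.

**Step 4: Conclusion.** Smooth diffeomorphisms are $C^1$-dense among $C^1$ diffeomorphisms (Hirsch, 1976, Chapter 2). By this and the disc theorem, we may assume that $\psi$ is smooth and compactly supported.

Put $\rho=\det D\psi$ and $T_\rho(x',y)=(x',\int_0^y\rho(x',s)\,ds)$. Then $V=\psi\circ T_\rho^{-1}$ is a volume-preserving diffeomorphism. Choose a smooth $\tilde\rho\ge1$ equal to $\rho$ on $B_M$. Then $\psi=V\circ T_{\tilde\rho}$ on $B_M$.

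Step 3 applies to $T_{\tilde\rho}$, through the isotopy $T_{1-t+t\tilde\rho}$. Write $V=A\circ V_1$, where $A\in\mathcal E$ is affine of determinant $1$, $V_1(0)=0$ and $DV_1(0)=I$. Step 3 applies to $V_1$, through the isotopy $V_1(tx)/t$. ∎

*Proof of Theorem 2.* Replacing $\phi$ by $\phi/\lambda$, assume $\lambda=1$. Choose $\nu>1$ with $\nu^d<\min_{B_M}\det D\phi$. Then choose $\tau\in(0,1/3]$ with $\nu^d\Delta(\tau)\ge1$.

The map $\psi=\phi/\nu$ satisfies $\|\psi(x)-\psi(z)\|\ge c\|x-z\|$ on $B_M$, for some $c>0$. Lemma 11 gives $E\in\mathcal E$ with $\operatorname{Lip}(\psi-E)\le\tau c/2$ on $B_M$. Then $E$ is injective on $B_M$, and $v=(\psi-E)\circ E^{-1}$ is $\tau$-Lipschitz on $E(B_M)$. Extend $v$ to $\mathbb R^d$ by Kirszbraun's theorem. On $B_M$,
$$\phi=\nu\,(\mathrm{id}+v)\circ E .$$
By Lemma 10 and (2), the right side has $J_N^1=O(\log N)$. Take $N=\max(M,1/\epsilon)$ and apply Lemma 6.

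If instead $\min_{B_M}\det D\phi<1$, then $\phi$ decreases the volume of a small closed ball in $B_M$. Lemma 5 then rules out approximation. ∎

### 5.4 Proof of Theorem 1

Necessity in both parts follows from Lemma 5 and the inner regularity of Lebesgue measure. Diffeomorphisms converging to $\phi$ eventually preserve orientation, by degree theory. So Theorem 2 gives sufficiency in (ii).

For (i), let $\phi$ be smoothable and non-contracting. By Theorem 2, it suffices to approximate $\phi$ on $B_M$ by diffeomorphisms whose Jacobian exceeds $1$ there. The volume-preserving analogue is due to Oh and Sikorav (see Müller, 2014). We give a direct argument.

**Step 1: Averaging a Jacobian.** Let $k$ be a smooth probability density supported in $[-\delta,\delta]$, and put $K(x)=\prod_jk(x_j)$. Let $\psi$ be a diffeomorphism with Jacobian $\rho>0$.

Put $R(x',y)=\int_0^y\rho(x',s)\,ds$, and let $\bar R$ be its convolution with $k$ in $y$. Since $R(x',y-\delta)\le\bar R(x',y)\le R(x',y+\delta)$, the equation
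$$R(x',\vartheta(x',y))=\bar R(x',y)$$
defines a smooth function $\vartheta$ with $|\vartheta-y|\le\delta$. Differentiating in $y$ shows that $(x',y)\mapsto(x',\vartheta)$ is a diffeomorphism. It also shows that precomposing $\psi$ with it replaces $\rho$ by its convolution with $k$ in $y$.

Repeat this in each coordinate. We obtain a diffeomorphism $\theta$ with
$$\|\theta-\mathrm{id}\|_{\mathbb R^d}\le\sqrt d\,\delta,\qquad\det D(\psi\circ\theta)=\rho*K .$$

**Step 2: Passing to the limit.** Fix $\nu>1$, and take diffeomorphisms $\psi_j\to\nu\phi$ with Jacobians $\rho_j>0$. Uniformly on $B_M$,
$$(\rho_j*K)(x)=\int K\big(x-\psi_j^{-1}(z)\big)\,dz\longrightarrow\int K\big(x-(\nu\phi)^{-1}(z)\big)\,dz\ge\nu^d .$$
The inequality holds because $|\nu\phi(E)|\ge\nu^d|E|$ for all Borel sets $E$.

So for large $j$, the map $\psi_j\circ\theta_j$ from Step 1 has Jacobian greater than $1$ on $B_M$. It is as close to $\phi$ on $B_M$ as we wish, if we first take $\nu-1$ and $\delta$ small and then $j$ large. ∎

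### 5.5 Proof of Theorem 3

#### 5.5.1 Comments on the Method

Call $\mathrm{id}+v$ a *step* if $\operatorname{Lip}v\le1/3$ and $\|v\|_{\mathbb R^d}\le1$. We smooth $\phi$ at every dyadic scale, and show that consecutive smoothings differ by boundedly many steps.

Uniformity comes from using only finitely many local models. This device goes back to Carleson and was developed by Tukia and Väisälä (1982). In high dimensions we must also keep track of smoothing obstructions.

We use three classical results. In them, $X$ is $\mathbb R^n$ with $n\ne4$, or $\mathbb R^d\times[a,b]$ with $d\ge5$.

**(T1) Cutting off** (Edwards and Kirby, 1971, Theorem 5.1). Let $A\subset U\subset X$, with $A$ compact and $U$ open and bounded. Let $V$ be a neighbourhood of a closed set $K$. For each $\epsilon>0$ there is $\delta>0$ with the following property. Suppose a homeomorphism $h$ of $X$ is $\delta$-close to the identity on $U$ and equals it on $U\cap V$. Then $h$ agrees near $A$ with a homeomorphism $\theta$ that is $\epsilon$-close to the identity and has compact support in $U\setminus K$.

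**(T2) Smoothing.** Let $g$ be a homeomorphism of $X$ that is a local diffeomorphism near a closed set $F$. Call $g$ *smoothable rel $F$* if it is a uniform limit, on all of $X$, of diffeomorphisms that agree with $g$ near $F$.

If $\dim X\le3$, this always holds (Moise, 1977; Munkres, 1960). In the other cases, let $F$ be a subpolyhedron. The smooth structure pulled back by $g$ then has a class $o(g)\in[(X,F),(\mathrm{Top}/O,*)]$, and the following hold (Kirby and Siebenmann, 1977, Essays I.4, IV.10 and V.5).

- If $o(g)$ is trivial, then $g$ is smoothable rel $F$.
- If $o(g)=o(g')$, then $g\circ g'^{-1}$ is smoothable rel $g'(F)$.
- The space $\mathrm{Top}/O$ is simply connected and has finite homotopy groups. So $o(g)$ ranges over a finite set when $X\setminus F$ is bounded.

For $\dim X\le3$ we regard $o(g)$ as trivial.

**(T3) Isotopies.** Let $U\subset\mathbb R^d$ be an open cube. For $d=2,3$, every compactly supported diffeomorphism of $U$ is smoothly isotopic to the identity with compact support in $U$ (Smale, 1959; Cerf, 1968). For $d\ge5$, this holds if the diffeomorphism is the restriction to $U\times\{b\}$ of a diffeomorphism of $U\times[a,b]$ with compact support in $U\times(a,b]$ (Cerf, 1970).

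#### 5.5.2 Finitely Many Local Models

In this subsection, closeness is uniform on the whole space unless a set is named.

Let $Q(z,r)=z+[-r,r]^n$. For $z\in\mathbb Z^n$, the *pattern* of $\psi$ on $Q(z,r)$ is the map $\psi(z+\cdot)$ on $Q(0,r)$, modulo addition of integer vectors. A set of diffeomorphisms has *finite type* if its members have finitely many patterns in total on the cubes $Q(z,1/2)$.

Adjacent cubes intersect, so the same then holds for every radius. Such a set is also uniformly bi-Lipschitz. It follows that finite type is preserved by composition, by inversion, and by $\psi\mapsto\psi(2\,\cdot)/2$.

List the $m=4^n$ cosets of $(4\mathbb Z)^n$ in $\mathbb Z^n$, and fix radii $1=r_0>r_1>\dots>r_m=1/2$. Given $Z_0\subset\mathbb Z^n$, let $Z_j$ be its union with the first $j$ cosets.

At a point $z$ of coset $j+1$ we use coordinates centred at $z$ and the following sets:

- $A=Q(0,1)$ and $U=(-2,2)^n$;
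- $V=\bigcup Q(z',r_j)$ and $K=\bigcup Q(z',r_{j+1})$, with $z'$ ranging over $(Z_j-z)\cap Q(0,3)$;
- $F=A\cup K\cup(\mathbb R^n\setminus U)$.

Only finitely many such configurations occur, so (T1) applies with constants depending only on $n$. The cubes $z+U$ of one coset are disjoint.

**Lemma 12 (Regularization).** *Let $n\ne4$, $L\ge1$ and $\epsilon>0$. There is $\delta>0$ with the following property. Let $\mathcal F$ be a set of diffeomorphisms of $\mathbb R^n$, each $\delta$-close to some $L$-bi-Lipschitz homeomorphism. Suppose they have finitely many patterns on the cubes $Q(z,1)$ with $z\in Z_0$, where $Z_0$ may be empty. Then each $\psi\in\mathcal F$ is $\epsilon$-close to a diffeomorphism $\psi^*$, equal to $\psi$ on $Q(z,1/2)$ for $z\in Z_0$, such that the set of all $\psi^*$ has finite type.*

*Proof.* Let $(H_j)$ be the following statement: the maps are $\delta_j$-close to their bi-Lipschitz homeomorphisms, and they have finitely many patterns on the cubes $Q(z,r_j)$ with $z\in Z_j$.

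We pass from $(H_j)$ to $(H_{j+1})$ without changing the maps on $Q(z,r_{j+1})$ for $z\in Z_j$. This will work whenever $\delta_j$ is small enough in terms of $n$, $L$ and $\delta_{j+1}$. Choosing $\delta_m,\dots,\delta_0$ in this order then proves the lemma.

For each map and each $z$ in coset $j+1$, translate source and target by integer vectors so that $z=0$ and $\psi(0)\in[0,1)^n$. These normalized maps are uniformly bounded on $Q(0,4)$. By $(H_j)$ and the Arzelà–Ascoli theorem, they fall into finitely many classes whose members have the same $V$ and $K$, agree on $V$, and are $3\delta_j$-close to each other on $U$.

Fix $\psi_0$ in a class. For any member $\psi$, the map $\psi^{-1}\psi_0$ is the identity on $V$ and is $5L\delta_j$-close to the identity on $U$. Let $\theta_\psi$ be its cut-off from (T1). It is a local diffeomorphism near $F$. Split the class into finitely many subclasses according to $o(\theta_\psi)$, and fix a member $\psi_1$ of each.

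For $\psi$ in the subclass of $\psi_1$, use (T2) to choose a close smoothing $\Theta$ of $\theta_\psi\theta_{\psi_1}^{-1}$ rel $\theta_{\psi_1}(F)$. It is close to the identity and has compact support in $U\setminus K$. On $\theta_{\psi_1}(A)$ it equals
$$(\psi^{-1}\psi_0)(\psi_1^{-1}\psi_0)^{-1}=\psi^{-1}\psi_1 .$$
For small $\delta_j$, the set $\theta_{\psi_1}(A)$ contains $Q(0,r_{j+1})$. So $\psi\Theta=\psi_1$ on that cube, and there are only finitely many maps $\psi_1$.

Replace $\psi$ by $\psi\Theta$ at all points of the coset at once. The distance to the bi-Lipschitz homeomorphism becomes at most $\delta_j+L\sup\|\Theta-\mathrm{id}\|$. For small $\delta_j$ this is at most $\delta_{j+1}$, which gives $(H_{j+1})$. ∎

**Lemma 13 (Fragmentation).** *Let $d\ge2$, $d\ne4$. There is $\delta_*=\delta_*(d)>0$ with the following property. If a finite-type set consists of diffeomorphisms of $\mathbb R^d$ that are $\delta_*$-close to the identity, then its members are compositions of boundedly many steps.*

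*Proof.* **Case $d\le3$.** Take $Z_0=\emptyset$. Suppose that the maps $h$ have finite type, are close to the identity, and equal it on $Q(z,r_j)$ for $z\in Z_j$.

At a point $z$ of coset $j+1$, (T1) and (T2) give a diffeomorphism $\theta$ that is close to the identity, has compact support in $U\setminus K$, and equals $h$ on $A$. Choose $\theta$ to depend only on the restriction of $h(z+\cdot)-z$ to $U$. There are finitely many such restrictions.

Let $\theta_{j+1}$ be the product of these maps over the coset. The maps $\theta_{j+1}^{-1}h$ satisfy our suppositions with $j+1$ in place of $j$. The closeness required at each stage depends only on $d$, and this determines $\delta_*$. After $m$ stages,
$$h=\theta_1\circ\dots\circ\theta_m .$$

Each $\theta_j$ consists of disjoint translates of maps from a finite list. By (T3) and subdivision of an isotopy, each map on the list is a finite composition of smooth steps supported in $U$. Smooth steps in disjoint cubes combine into a single step. This proves the claim.

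**Case $d\ge5$.** The obstruction $o(\theta)$ might now be nontrivial. We avoid it by working with one more variable $t$. Let $a(t)=\min(1,(t-2)_+)$, and use Alexander's formula
$$H(x,t)=\big(a(t)\,h(x/a(t)),\,t\big),$$
with $H(x,t)=(x,t)$ where $a(t)=0$. This is a homeomorphism of $\mathbb R^{d+1}$ that is $\delta_*$-close to the identity. It is a local diffeomorphism near $\{t\le1\}\cup\{t\ge4\}$. Its class relative to this set lies in $\pi_1(\mathrm{Top}/O)=0$, so we can smooth it there relatively.

Now apply Lemma 12 with $n=d+1$, $L=1$ and $Z_0=\{z:z_{d+1}\le0\text{ or }z_{d+1}\ge5\}$. We obtain a finite-type set of diffeomorphisms $H^*$ close to the identity. They equal the identity for $t\le1/2$, and $h\times\mathrm{id}$ for $t\ge9/2$. In particular, they preserve $X=\mathbb R^d\times[-1,5]$.

Run the induction of the first case on $X$, for the maps $H^*$ and translations by $\mathbb Z^d$. Replace $A,U,V,K$ by their products with $[-1,5]$. Then add $\{t\le r_j-1\}$ to $V$ and $\{t\le r_{j+1}-1\}$ to $K$. The inductive hypothesis now also says that the map is the identity on $\{t\le r_j-1\}$.

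The space $X$ deformation retracts onto $F=A\cup K\cup(X\setminus U)$. So each class $o(\theta)$ is trivial, and (T2) supplies the smooth cut-offs.

Finally, restrict the resulting factorization of $H^*$ to $t=5$. This factors $h$ as before, and each map on the finite list satisfies the hypothesis of (T3). ∎

#### 5.5.3 Completion of the Proof

It suffices to approximate $\phi$ by a word $W$ with some determinant $\Delta>0$ and length at most $C_{d,L}\log^2(M/\epsilon)$. Indeed, Lemma 6 then applies to $\lambda^{-1}W$, with $\lambda=\Delta^{1/d}$. After conjugating by a dilation and translating, we may assume $M=1$ and $\phi(0)=0$.

Put $\eta=\min(\delta_*,1/2)/(2L)$. By (T2) with $F=\emptyset$ and Lemma 12, there is a finite-type set $\mathcal F$, depending only on $d$ and $L$, that contains a map $\eta$-close to each $L$-bi-Lipschitz homeomorphism.

For $k\ge0$, choose $g_k\in\mathcal F$ that is $\eta$-close to $\phi_k=2^k\phi(2^{-k}\,\cdot)$. Put
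$$h_k=g_k^{-1}\circ\big(g_{k+1}(2\,\cdot)/2\big),\qquad\psi_k=2^{-k}g_k(2^k\,\cdot).$$
The maps $h_k$ lie in a finite-type set depending only on $d$ and $L$. Moreover $\|\phi_k(h_k(x))-\phi_k(x)\|\le3\eta/2$, so $h_k$ is $\min(\delta_*,1/2)$-close to the identity. By Lemma 13, it is a composition of at most $C_{d,L}$ steps.

The same is true of $\psi_k^{-1}\psi_{k+1}=2^{-k}h_k(2^k\,\cdot)$, and this map moves points by at most $2^{-k-1}$. For $n\ge1$ write
$$\psi_n=\psi_0\circ(\psi_0^{-1}\psi_1)\circ\dots\circ(\psi_{n-1}^{-1}\psi_n).$$
The factors to the right of $\psi_0$ together send $B_1$ into $B_2$.

The map $\psi_0$ preserves orientation, being at bounded distance from $\phi$. Since $\psi_0\in\mathcal F$ and $\|\psi_0(0)\|\le1$, its restriction to $B_2$ belongs to a finite list. By the disc theorem, it agrees there with a composition of at most $C_{d,L}$ steps.

Thus $\psi_n$ agrees on $B_1$ with a composition of at most $C_{d,L}\,n$ steps, and $\|\psi_n-\phi\|_{B_1}\le2^{-n-1}$.

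Steps are $2$-tame. Apply (2) with $N=2^{n+1}$, so that $\log N'\le C_{d,L}\,n$, and apply Lemma 10 to each step. We obtain a word of positive determinant and length at most $C_{d,L}\,n^2$ whose distance from $\phi$ on $B_1$ is less than $2^{-n}$. Taking $n=\lceil\log_2(1/\epsilon)\rceil$ completes the proof. ∎
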